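# The Cost of an Unknown Drift in Volatility Function Estimation: Minimax Exponents for Isotropic Periodic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In heteroskedastic regression, modest smoothness of the unknown mean is enough to estimate the variance function as well as if the mean were known. This paper asks when the same holds for a discretely sampled diffusion. We study a $d$-dimensional diffusion with periodic coefficients, an isotropic volatility function of Hölder smoothness $\beta\ge2$, and a drift of smoothness $\alpha\ge0$ that need not be a gradient. The sampling interval is $n^{-\tau}$, with $0<\tau\le\min\{2/d,\,2\beta/(4\beta+d)\}$. We find the exponent of the minimax $L^2$ risk under one restriction on $(\alpha,\beta,d)$, which is void when $\beta=2$ or $2\le d\le4$. The exponent is the smallest of three. The first is the regression exponent, which we prove to be optimal when the drift is known. The second arises because a drift can offset the effect of volatility on the stationary density. The third arises for $d\ge2$, because small eddies in the drift imitate volatility. A necessary and sufficient condition for adaptiveness, up to factors $n^{o(1)}$, follows. For a scalar diffusion with twice differentiable coefficients it is $\tau\ge1/5$.

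*Keywords:* Adaptiveness; Diffusion; Eddy diffusivity; Minimax rate; Sampling frequency; Volatility function. (*JEL Classification:* C14; C22; C32.)

## 1 Introduction

Nonparametric volatility estimation usually treats the conditional mean as a harmless nuisance. Fan and Yao (1998) justified this for the residual-based local linear estimator. Phillips and Xu (2010) did so for a tilted estimator that is never negative. With twice differentiable mean and variance functions, both estimators behave as if the mean were known. Phillips and Xu point out that their regression model can be read as a discretized diffusion, and they apply their method to a continuous-time model of interest rates. This raises the question of whether adaptiveness survives when the data really come from a diffusion.

For regression, the effect of the mean has been studied by Wang et al. (2008) and Shen et al. (2020), and for a constant variance by Aronow and Lopatto (2026). For diffusions, most results concern the two ends of the frequency range. Under rapid sampling the regression rate is attainable (Hoffmann, 1999; Comte et al., 2007). At a fixed sampling interval, Gobet et al. (2004) found the slower rate $n^{-\beta/(2\beta+3)}$ for scalar diffusions whose drift has one derivative fewer than the volatility. They remarked that a known drift would probably restore the regression rate. Chorowski (2018) gave a scalar estimator that is optimal at both ends. In several dimensions, Nickl (2024) and Hoffmann and Ray (2025) study an isotropic model in which the volatility function determines the drift.

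To our knowledge, no earlier result gives the minimax rate when the smoothness of the drift, the smoothness of the volatility and the sampling interval vary separately. We obtain its exponent for isotropic volatility and periodic coefficients, under conditions (2) and (3) below. There are three findings.

1. With a known drift, coarse sampling costs nothing in the exponent.
2. With an unknown drift, coarse sampling can cost a power of $n$, even under the smoothness assumed by Phillips and Xu. Extra smoothness of the drift reduces the cost and eventually removes it.
3. In two or more dimensions, a rough drift creates a further obstruction, which is quadratic in the drift.

Several ingredients are borrowed. Recovering volatility from the drift and the stationary density goes back to Hansen and Scheinkman (1995) and Aït-Sahalia (1996). High-order differences in time were used by Stanton (1997) and studied by Fan and Zhang (2003). Removing bias with products of independent estimates is familiar from functional estimation (Bickel and Ritov, 1988; Robins et al., 2008; Newey and Robins, 2018). Eddy diffusivity is classical, and Pavliotis and Stuart (2007) and Cotter and Pavliotis (2009) studied the effect of small scales on particular estimators. Here it yields a bound for all estimators.

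Section 2 gives the model, the estimator and the theorems. Section 3 works out examples and Section 4 concludes. The proofs are in the appendix.

## 2 Main Results

### 2.1 The diffusion model

Let $X$ take values in $\mathbb R^d$ and solve

$$dX_u=b(X_u)\,du+\sqrt{a(X_u)}\,dW_u .\tag{1}$$

The scalar function $a=\sigma^2$ and the vector field $b$ have period one in each coordinate. The generator is $L=\frac12a\nabla^2+b\cdot\nabla$, where $\nabla^2$ is the Laplacian, and the semigroup is $P_u$. Modulo one, $X$ has a stationary density $\mu$ on the torus $\mathbb T^d$, and $X_0$ is drawn from it. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ with $\Delta=n^{-\tau}$.

Let $C^\nu$ denote the Hölder space, read as $W^{\nu,\infty}$ for integer $\nu$. Thus $\alpha=0$ allows any bounded measurable drift. For $\alpha\ge0$, $\beta\ge2$ and $M\ge2$, put

$$\Theta=\{(a,b):\ a\ge1/M,\ \|a\|_{C^\beta}\le M,\ \|b\|_{C^\alpha}\le M\}.$$

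With $\|\cdot\|$ the norm of $L^2(\mathbb T^d)$, the minimax risks for an unknown and a known drift are

$$\mathcal R_n=\inf_{\hat a}\sup_{(a,b)\in\Theta}\mathrm E\|\hat a-a\|,\qquad \mathcal R_n^{\rm or}=\sup_b\inf_{\hat a}\sup_{a:(a,b)\in\Theta}\mathrm E\|\hat a-a\|.$$

Write

$$s=\alpha+1,\qquad \bar s=\max(s,\beta),\qquad \gamma=\min(s,\beta),\qquad \kappa=\frac1{4s}-\frac1{2\beta}.$$

We use two conditions:

$$0<\tau\le\bar\tau:=\min\Big\{\frac2d,\ \frac{2\beta}{4\beta+d}\Big\},\tag{2}$$

$$\kappa\le1/d\ \text{ if }d\ge2,\qquad \kappa\le1/5\ \text{ if }d=1.\tag{3}$$

Condition (3) holds whenever $\alpha+1\ge\beta/2$, and hence always when $\beta=2$. It also holds for all $\alpha$ and $\beta$ when $2\le d\le4$.

### 2.2 The volatility estimator

The estimator is built from forecast means and variances. Let

$$g_u(x)=\mathrm E_x(X_u-x),\qquad w_u(x)=\mathrm E_x|X_u-x|^2,\qquad c_u=w_u-|g_u|^2 .$$

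With a dot for $\partial/\partial u$, Kolmogorov's backward equation gives

$$\dot g=b+Lg,\qquad \dot c=Lc+a|I+\nabla g|^2,\tag{4}$$

where the matrix norm is the Frobenius norm.

We use these equations at the horizon $t=\ell\Delta$, where $\ell=\lceil e^{\sqrt{\log n}}\rceil$. At this horizon the time derivatives can be recovered almost exactly from the sampling grid, however rough the drift is. Define

$$D=\sqrt t\,\nabla,\quad G=g_t/\sqrt t,\quad V=c_t/t,\quad \dot G=\sqrt t\,\dot g_t,\quad \dot V=\dot c_t,$$

and take as unknowns $q=a\mu$ and the scaled probability current $j=\sqrt t\,\mu b-\frac12Dq$. Stationarity says that $D\cdot j=0$. Multiplying (4) by $\mu$ gives

$$\mu\dot G=\tfrac12Dq+j+\mathcal LG,\qquad \mu\dot V=q|I+DG|^2+\mathcal LV,\tag{5}$$

where $\mathcal Lf=\frac12D\cdot(qDf)+j\cdot Df$.

System (5) is linear in $(q,j)$ and its coefficients are observable. The coefficients $DG$ and $DV$ are small, so a truncated Neumann series solves it. We replace each factor of that series by an undersmoothed estimate from its own block of data, divide by $\mu$ in the same way, and smooth only at the end.

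When $s>\beta$ there is one more step. The drift is estimated at its own coarser resolution, and the stationary density supplies the fine detail of $a$. The final estimate is truncated to $[1/M,M]$ and is therefore positive. Sections A.2–A.4 give the full construction.

### 2.3 Limit theory

Define

$$\rho_0=\frac{\beta}{2\beta+d},\qquad \rho_1=\frac{1+\tau}{2+\frac{d+2}{\bar s}},\qquad \rho_2=\frac{1+\tau}{1+\frac{d+4}{4s}+\frac d{2\beta}} .$$

**Theorem 1.** *In model (1) with $\alpha\ge0$ and $\beta\ge2$, suppose that (2) and (3) hold. Then*

$$\mathcal R_n=n^{-\min(\rho_0,\rho_1,\rho_2)+o(1)} .$$

**Theorem 2.** *In model (1) with $\alpha\ge0$ and $\beta\ge2$, suppose that (2) holds. Then $\mathcal R_n^{\rm or}=n^{-\rho_0+o(1)}$.*

**Corollary.** *Under the conditions of Theorem 1, $\mathcal R_n=n^{o(1)}\mathcal R_n^{\rm or}$ if and only if*

$$\tau\ \ge\ \tau^*:=\frac\beta{2\beta+d}\,\max\Big\{2+\frac{d+2}{\bar s},\ 1+\frac{d+4}{4s}+\frac d{2\beta}\Big\}-1 .$$

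**Remark 1.** Under (3), $\tau^*\le\max(2,\beta/s)/(2\beta+d)\le\bar\tau$. The range (2) therefore always reaches the threshold.

**Remark 2.** Suppose that $s>\beta$. The denominator of $\rho_2$ is then at most the average of $1/\rho_0$ and the denominator of $\rho_1$, so $\rho_2$ plays no role. Adaptiveness holds throughout (2) exactly when $\alpha+1\ge\beta(1+2/d)$. For $d=1$ this reads $\alpha\ge3\beta-1$. In regression, by contrast, the mean may be much rougher than the variance.

**Remark 3.** Suppose that $s\le\beta$. Then $\rho_1$ does not involve $\alpha$, and for $d=1$ it tends to the exponent of Gobet et al. (2004) as $\tau\downarrow0$. We have $\rho_2<\rho_1$ exactly when $(d+4)\kappa>1$. Under (3) this requires $d\ge2$ and $\beta>2s$. The least favorable drifts then consist of small eddies with random directions of rotation. They leave the stationary density unchanged and restore the dispersion lost by lowering $a$.

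## 3 Examples

The table evaluates the theorems in six cases. Each satisfies (3).

| $d$ | $\alpha$ | $\beta$ | Known drift | Unknown drift, $\tau<\tau^*$ | $\tau^*$ | $\bar\tau$ |
|---|---|---|---|---|---|---|
| 1 | $[0,1]$ | 2 | $2/5$ | $2(1+\tau)/7$ | $2/5$ | $4/9$ |
| 1 | 2 | 2 | $2/5$ | $(1+\tau)/3$ | $1/5$ | $4/9$ |
| 1 | 5 | 2 | $2/5$ | (no loss) | $0$ | $4/9$ |
| 2 | 0 | 2 | $1/3$ | $(1+\tau)/4$ | $1/3$ | $2/5$ |
| 4 | 1 | 8 | $2/5$ | $4(1+\tau)/11$ | $1/10$ | $4/9$ |
| 4 | 0 | 8 | $2/5$ | $4(1+\tau)/13$ | $3/10$ | $4/9$ |

The second row has the smoothness assumed by Phillips and Xu (2010). When $\tau<1/5$, no estimator in the diffusion model has the adaptiveness that their estimator has in the regression model. The last two rows show the effect of eddies: passing from Lipschitz to bounded drifts triples the threshold.

## 4 Concluding Remarks

For a sampled diffusion, adaptiveness to the drift depends on both the sampling interval and the smoothness of the drift. Under (2) and (3), the Corollary gives the exact trade-off.

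The results concern exponents, not logarithmic factors or constants. The estimator uses $\alpha$, $\beta$ and $M$. It is designed to prove attainability, and we make no claim about its finite-sample performance. Fixed sampling intervals, matrix-valued volatility, nonperiodic coefficients and jumps are not covered. Nor are the cases excluded by (3), where the drift is unknown and much rougher than the volatility.

## Appendix

### A.1 Conventions and standard facts

Constants in $\lesssim$ are uniform over $\Theta$. We write $A\prec B$ if $A\lesssim n^\epsilon B$ for every $\epsilon>0$. In particular $\Delta\le t\prec\Delta$.

Fourier coefficients are written $f_k$, $k\in2\pi\mathbb Z^d$. The operator $\Pi_R$ is a smooth frequency cutoff, equal to one for $|k|\le R$ and to zero for $|k|\ge2R$. Put $S=(1-t\nabla^2)^{-1}$ and $p=S^{1/2}j$.

A *multiplier* is an operator with symbol $m(\sqrt t\,k)$, where $m$ is a fixed smooth symbol of order zero. Examples are $S^{1/2}$ and $DS^{1/2}$. Multipliers are bounded on $C^\nu$ for noninteger $\nu>0$, uniformly in $t$.

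A function $\theta$ is *regular* if $\|\theta\|_{C^\nu}\prec1$ for all $\nu<\gamma$. In that case $\|\theta-\Pi_R\theta\|_\infty\prec R^{-\gamma}$ and $\|\nabla\Pi_R\theta\|_\infty\prec1$ for $1\le R\le n$.

We use the following standard facts.

**(F1)** For $u\le1$, the transition density lies between constant multiples of two Gaussian densities with variances proportional to $u$ (Aronson, 1968). Hence $\mu$ is bounded above and below, and $X$ modulo one is uniformly exponentially ergodic.

**(F2)** Elliptic regularity for $\nabla^2q=2\nabla\cdot(bq/a)$ bounds $q$ in $C^\nu$ for $\nu<\min(\alpha,\beta)+1$. The equation $Lv=f-\int f\mu$ has a solution with $\|v\|_{H^2}\lesssim\|f\|$ (Gilbarg and Trudinger, 2001).

**(F3)** The semigroup $P_z$ is analytic in a fixed sector. There, for $|z|\le1$, $\epsilon>0$ and $0\le\nu\le\nu'<\min(\alpha,\beta)+2$,
$$\|P_zf\|_{C^{\nu'}}\lesssim|z|^{-(\nu'-\nu)/2-\epsilon}\|f\|_{C^\nu}.$$
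Also $\|\nabla P_uf\|\lesssim u^{-1/2}\|f\|$ for $u\le1$ (Lunardi, 1995, Chapters 2–3).

By (4), $g_z=\int_0^zP_ub\,du$ and $c_z=\int_0^zP_{z-u}(a|I+\nabla g_u|^2)\,du$, with the square continued analytically. For $\nu<\gamma$, (F3) gives

$$\|g_z\|_\infty\lesssim|z|^{1-\epsilon},\quad \|g_z\|_{C^\nu}+\|\nabla g_z\|_\infty\lesssim|z|^{1/2-\epsilon},\quad \|g_z\|_{C^{\nu+1}}\lesssim1,$$

$$\|c_z-dza\|_\infty\lesssim|z|^{3/2-\epsilon},\quad \|c_z\|_{C^\nu}+\|\nabla c_z\|_\infty\lesssim|z|^{1-\epsilon},\quad \|c_z\|_{C^{\nu+1}}\lesssim|z|^{1/2-\epsilon}.\tag{6}$$

Cauchy's formula bounds the time derivatives. It follows that $\mu,q,G,V,\dot G,\dot V,DG,DV$ are regular. So is $p$, because $\sqrt t\,S^{1/2}$ gains one derivative. Moreover,

$$G,\ \dot G,\ DG,\ DV\ \text{ and }\ \dot V-da\ \text{ are }\prec\sqrt t\ \text{ in supremum norm.}\tag{7}$$

### A.2 Basic statistics

Divide the sample into $2\lceil\log^2n\rceil$ blocks, separated by time gaps $\log^2n$. Each block has $m\asymp n/\log^2n$ observations. We use only positions modulo one and increments. By (F1), the blocks can be coupled to independent stationary copies with failure probability $O(n^{-2})$. All final estimates are truncated, so we may treat the blocks as independent.

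Let $N=\lceil(\log n)^{2/3}\rceil$. A *response* $Y_i$ is a function of $X_{i\Delta}$ modulo one and of the next $\ell+N$ increments, with $\sup_x\mathrm E_xY^2\prec1$. Its conditional mean is denoted by $y(x)$.

With $Z_l=(X_{(i+\ell+l)\Delta}-X_{i\Delta})/\sqrt t$, the responses $Z_0$ and $|Z_0|^2$ have means $G$ and $w_t/t$. Next consider

$$\ell\sum_{l=1}^N\frac{(-1)^{l-1}}{l}\binom Nl(Z_l-Z_0),$$

and the same expression with $|Z_l|^2$ in place of $Z_l$. These are responses because $\ell2^N\prec1$. Their means are $\dot G$ and $\dot w_t$, up to the error in differentiating a Lagrange interpolant. By Cauchy's estimates this error is $\prec(CN/\ell)^N$, which is smaller than any power of $n$. We omit it below.

We say that an estimator $\hat\theta$ *has weight* $v$ if

$$\operatorname{Var}\langle\hat\theta,\psi\rangle\prec n^{-1}\sum_kv_k|\psi_k|^2\quad\text{for all }\psi .$$

For a resolution $J\le n$, define $\widehat{\mu y}=m^{-1}\sum_iY_i\,\Pi_J\delta_{X_{i\Delta}}$. Its mean is $\Pi_J(\mu y)$. The choice $Y=1$ gives $\hat\mu$.

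**Lemma 1.** *For every response and every $\psi\in L^2$,*

$$\operatorname{Var}\Big(m^{-1}\sum_i\psi(X_{i\Delta})Y_i\Big)\prec n^{-1}\big(\|\psi\|^2+t^{-1}\|\psi y\mu\|_{H^{-1}}^2\big).$$

*Thus $\widehat{\mu y}$ has weight $v^0_k=1+\{t(1+|k|^2)\}^{-1}$ if $y$ is regular. It has weight $1$ if $\|y\|_\infty\prec\sqrt t$.*

*Proof.* The variables $\psi(X_{i\Delta})\{Y_i-y(X_{i\Delta})\}$ are uncorrelated beyond lag $\ell+N\prec1$. This accounts for the first term.

Put $f=\psi y$ and solve $(1-P_\Delta)F=f-\int f\mu$ with $\int F\mu=0$. By the lower bound in (F1),

$$\mathcal E:=\tfrac12\mathrm E\{F(X_\Delta)-F(X_0)\}^2\gtrsim\sum_k\min\{1,\Delta(1+|k|^2)\}|F_k|^2 .$$

Since $\mathcal E=\int fF\mu$, it follows that $\mathcal E\lesssim\|f\|^2+\Delta^{-1}\|f\mu\|_{H^{-1}}^2$.

The centered sum of the $f(X_{i\Delta})$ is a martingale of variance at most $2m\mathcal E$, plus boundary terms of variance $O(\mathcal E/\Delta)$. As $m\Delta\ge1$, the first claim follows. For regular $y$, split $y\mu$ at frequency $t^{-1/2}$. The low part is Lipschitz and so multiplies $H^{-1}$. The high part is $\prec\sqrt t$. ∎

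**Pilot estimates.** Use the first half of the blocks and the response $|X_{(i+1)\Delta}-X_{i\Delta}|^2/(d\Delta)$. By (6), its mean differs from $a$ by an amount $\prec\sqrt t$.

At each point of a grid of mesh $1/n$, consider the population local polynomial fit of degree $\lceil\beta\rceil$ with bandwidth $t^{1/(2\beta)}$. Its error for $a$ is $\prec\sqrt t$, and its Gram matrix is uniformly positive definite. By Lemma 1 and (2), each of its finitely many moments has a block estimate with variance $\prec t^{-d/(2\beta)}/(nt)\prec t$. Medians over the blocks estimate all these moments to accuracy $\prec\sqrt t$, with probability $1-O(n^{-2})$. The zeroth design moment also estimates $\mu$.

Choose an admissible volatility $a_0$ and an admissible stationary density $\mu_0$ that nearly minimize the largest discrepancy on the grid. Both are regular, and for some $c>0$,

$$\|a_0-a\|_\infty\prec\sqrt t,\qquad\|\mu_0-\mu\|_\infty\lesssim n^{-c}.\tag{8}$$

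From now on we condition on pilots satisfying (8).

### A.3 A calculus of estimators

Suppose that $J\to\infty$ and

$$J^d(1+tJ^2)\prec n,\qquad J^{2\gamma}\prec n.\tag{9}$$

Put $Q=t^2J^{d+4}/n$, $v_k=1+t|k|^2+Q$ and $v_k^+=v_k+v_k^0$. Then

$$\frac1n\sum_{|k|\le CJ}(v_k^+)^2\prec\frac{J^d}n+Q+Q\Big(\frac{tJ^{d+2}}n\Big)^2+\frac{t^{-2}+t^{-d/2}}n\prec1+Q.\tag{10}$$

Here we used (2) and, for $d>4$, the inequality $t^{-2}J^{d-4}\le t^{-d/2}+J^d$.

Call a function $B$ a *remainder* if, for some constant $c>0$,

$$\|B\|_\infty\prec J^{-\gamma},\qquad\|\Pi_{cJ}B\|_\infty\prec J^{-2\gamma}.$$

The product of a remainder $B$ and a regular $\theta$ is a remainder. Indeed, replacing $\theta$ by $\Pi_{cJ/8}\theta$ changes the product by an amount $\prec J^{-2\gamma}$. After this replacement, $\Pi_{cJ/8}(B\theta)$ depends on $B$ only through $\Pi_{cJ}B$.

Let $\mathcal A$ be the class of regular functions $\theta$ having an estimator $\hat\theta$ such that:

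- $\hat\theta$ uses a bounded number of blocks and is a trigonometric polynomial of degree $O(J)$;
- the bias $\mathrm E\hat\theta-\theta$ is a remainder;
- $\hat\theta$ has weight $v^+$.

Let $\mathcal I$ be the subclass for which $\hat\theta$ has weight $v$ and $\|\mathrm E\hat\theta\|_\infty\prec\sqrt t$. Vectors and matrices are treated entrywise. A regular function within $n^{-2}$ of a member of either class belongs to that class.

**Lemma 2.** *Both classes are closed under sums and multipliers. Moreover $\mathcal A\mathcal A\subset\mathcal A$ and $\mathcal A\mathcal I\subset\mathcal I$. A multiplier with $m(0)=0$ maps $\mathcal A$ into $\mathcal I$.*

*Proof.* Write $\hat\theta=\bar\theta+\xi$, where $\bar\theta=\mathrm E\hat\theta$. Since $\gamma\ge1$, Bernstein's inequality for $\bar\theta-\Pi_J\theta$ gives $\|\bar\theta\|_{C^1}\prec1$. Multiplication by $\bar\theta$ therefore has norm $\prec1$ on $H^1$, $L^2$ and $H^{-1}$.

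Estimate a product by $\hat\theta_1\hat\theta_2$, using disjoint blocks. Its bias is a remainder by the observation above. Its random part is $\bar\theta_2\xi_1+\bar\theta_1\xi_2+\xi_1\xi_2$.

The first two terms keep the weights of $\xi_1$ and $\xi_2$. If $\theta_1\in\mathcal I$, the second term has weight $v$, because $t^{-1}\|\bar\theta_1\psi\|^2\prec\|\psi\|^2$. For the third, conditioning on $\xi_2$, Cauchy–Schwarz and (10) give

$$\operatorname{Var}\langle\xi_1\xi_2,\psi\rangle\prec n^{-2}\sum_{|k|,|l|\le CJ}v_k^+v_l^+|\psi_{k-l}|^2\prec n^{-1}(1+Q)\|\psi\|^2.\tag{11}$$

Multipliers preserve weights. They preserve the supremum bounds because they are bounded on $C^\epsilon$, and passing to $C^\epsilon$ costs a factor $J^\epsilon$. If $m(0)=0$, then $|m(\sqrt t\,k)|^2v_k^+\lesssim v_k$. Such an operator is also a sum of multipliers composed with components of $D$, so it maps $\bar\theta$ to a function $\prec\sqrt t$. ∎

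**Lemma 3.** *The function $1/\mu$ belongs to $\mathcal A$. If the mean $y$ of a response is regular, then $y\in\mathcal A$. If also $\|y\|_\infty\prec\sqrt t$, then $y\in\mathcal I$. If $y$ and $Dy$ are regular, then $Dy\in\mathcal I$.*

*Proof.* Known regular functions belong to $\mathcal A$, with estimator $\Pi_J\theta$. Lemma 1 gives $\mu y\in\mathcal A$, and it gives $\mu y\in\mathcal I$ when $\|y\|_\infty\prec\sqrt t$. By (8), a bounded number of terms of $\mu_0^{-1}\sum_i(1-\mu/\mu_0)^i$ approximate $1/\mu$ within $n^{-2}$. Lemma 2 now proves the first three claims.

For the last claim, estimate $\mu^2Dy$ by $\hat\mu\,D\widehat{\mu y}-\widehat{\mu y}\,D\hat\mu$, using two blocks. The differentiated factors have weight $1+t|k|^2$ and means $\prec\sqrt t$. The other factors have Lipschitz means and weight $v^0\lesssim1/t$. Together with (11), this gives weight $v$.

Put $f=\sqrt t\,y$, $\mu_J=\Pi_J\mu$ and $\varrho=\Pi_J(f\mu)-f\mu_J$. The mean of the estimator is

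$$\mu_J^2Dy+\mu_J\nabla\varrho-(J\varrho)(\nabla\mu_J/J).$$

Since $\nabla\mu_J/J$ is regular, it suffices to show that $J\varrho$ and $\nabla\varrho$ are remainders.

Split $f$ and $\mu$ into low and high parts with $\Pi_{J/8}$. In commutator notation,

$$\varrho=[\Pi_J,f_{\rm lo}]\mu_{\rm hi}+[\Pi_J,f_{\rm hi}]\mu .$$

Here $\|\nabla f_{\rm lo}\|_\infty\prec1$, $\|\mu_{\rm hi}\|_\infty+\|\nabla f_{\rm hi}\|_\infty\prec J^{-\gamma}$ and $\|f_{\rm hi}\|_\infty\prec J^{-\gamma-1}$. With Bernstein's inequality, these give $J\|\varrho\|_\infty+\|\nabla\varrho\|_\infty\prec J^{-\gamma}$. Also

$$\Pi_{J/8}\varrho=\Pi_{J/8}\{f_{\rm hi}(\mu-\mu_J)\}\prec J^{-2\gamma-1}.$$

Hence $Dy\in\mathcal A$. Finally $Dy=SDy+(1-S)Dy$. The multipliers $SD$ and $1-S$ vanish at the origin, so $Dy\in\mathcal I$. ∎

### A.4 Proof of Theorem 1: upper bound

**Step 1: solving (5).** We have $V=w_t/t-|G|^2$ and $\dot V=\dot w_t-2G\cdot\dot G$. The function $\dot w_t-da_0$ is the mean of a response. Lemmas 2 and 3, with (7) and (8), therefore give

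$$G,\ \dot G,\ DG,\ DV,\ \dot V-da_0\ \in\mathcal I.\tag{12}$$

Put $H_{il}=S^{1/2}(D_lp_i-D_ip_l)$. Since $D\cdot j=0$, we have $j_l=S^{1/2}p_l+\sum_iD_iH_{il}$. The matrix $H$ is antisymmetric, so

$$S^{1/2}\mathcal Lf=S^{1/2}D\cdot\{(\tfrac12qI+H)Df\}+S^{1/2}\{(S^{1/2}p)\cdot Df\}.\tag{13}$$

The right side involves only products and multipliers applied to $q$, $p$ and $Df$. By (5),

$$\zeta:=\tfrac12S^{1/2}Dq+p=S^{1/2}(\mu\dot G)-S^{1/2}\mathcal LG,$$

$$\zeta_0:=dS^{1/2}q=S^{1/2}\{\mu\dot V-q(2\operatorname{tr}DG+|DG|^2)\}-S^{1/2}\mathcal LV .$$

Conversely, $q=S^{1/2}(\zeta_0/d-2D\cdot\zeta)$ and $p=\zeta-\frac12S^{1/2}Dq$.

Substitution gives $(q,p)=\Psi+\mathcal K(q,p)$. Here $\Psi\in\mathcal A$ has first component $S(\mu\dot V)/d-2SD\cdot(\mu\dot G)$. By (13), the linear operator $\mathcal K$ is built from products and multipliers, and each of its terms contains a factor $DG$ or $DV$.

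Interpolating between (7) and regularity shows that $\mathcal K$ has norm $O(t^{1/4})$ on $C^{1/4}$. A bounded number of terms of $\sum_i\mathcal K^i\Psi$ thus approximate $(q,p)$ within $n^{-2}$. Hence $(q,p)\in\mathcal A$.

By (12) and Lemma 2, $\mathcal K(q,p)\in\mathcal I$. The first component of $\Psi$ differs from $\mu a_0$ by a member of $\mathcal I$. We conclude that

$$\zeta,\quad q-\mu a_0,\quad a-a_0\ \in\mathcal I.\tag{14}$$

Let $r=n^{-\min(\rho_0,\rho_1,\rho_2)}$. By definition,

$$\frac1n\le r^{2+d/\beta},\qquad\frac tn\prec r^{2+(d+2)/\bar s},\qquad\frac tn\prec r^{1+(d+4)/(4s)+d/(2\beta)}.\tag{15}$$

**Step 2: the case $s\le\beta$.** Take $R=r^{-1/\beta}$ and $J=\max\{R\log n,\ r^{-1/(2s)}\}$.

If $J=R\log n$, then (9) holds and $Q\prec1$, because $\beta\ge2$. Otherwise (3) and (15) give $J^d\le n$ and $tJ^{d+2}/n\prec r^{1-d\kappa}\le1$, so (9) holds again. In this second case, the last inequality in (15) gives $R^dQ/n\prec r^2$.

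Let $\hat\theta$ estimate $a-a_0$ as in (14), and set $\hat a=\Pi_R(a_0+\hat\theta)$. Since $R=o(J)$,

$$\mathrm E\|\hat a-a\|^2\prec R^{-2\beta}+J^{-4s}+n^{-1}R^d(1+tR^2+Q)\prec r^2 .$$

**Step 3: the case $s>\beta$.** Take $J=r^{-1/\beta}$ and $R=r^{-1/s}$. Then (9) holds, $Q\prec1$ and $J^d/n\le r^2$.

By (F2), $\mu$ lies in a fixed convex set of functions that are bounded below and bounded in $C^2$. Let $\tilde\mu$ be the $L^2$ projection of $\hat\mu$ onto this set. Lemma 1 gives $t\,\mathrm E\|\tilde\mu-\mu\|^2\prec r^2$.

Write $\mathsf b=\sqrt t\,b$ and $\|f\|_-=\|S^{1/2}f\|$. Multiplication by a Lipschitz function is bounded in this norm. Since $\mu\mathsf b=S^{-1/2}\zeta$, we estimate $\mathsf b$ by $\Pi_R(\tilde\mu^{-1}S^{-1/2}\hat\zeta)$, with $\hat\zeta$ from fresh blocks. Conditionally on $\tilde\mu$, its bias in $\|\cdot\|_-$ is

$$\prec R^{-s}+\sqrt t\,\|\tilde\mu-\mu\|+J^{-\beta}.$$

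Its $k$th Fourier coefficient has variance $\prec n^{-1}\|S^{-1}(e^{ik\cdot x}/\tilde\mu)\|^2\lesssim n^{-1}(1+t|k|^2)^2$. The total variance in $\|\cdot\|_-$ is therefore $\prec R^d(1+tR^2)/n\prec r^2$.

Project this estimate, in $\|\cdot\|_-$, onto $\{f:\|f\|_\infty\le M\sqrt t\}$, and call the result $\tilde{\mathsf b}$. Then $\mathrm E\|\tilde\mu\tilde{\mathsf b}-\mu\mathsf b\|_-^2\prec r^2$.

Stationarity gives the identity

$$\mu(a-a_0)=S(q-\mu a_0)-(1-S)(\mu a_0)-2SD\cdot(\mu\mathsf b).$$

Estimate the first term by (14), the second by Lemma 1, and the third with $\tilde\mu\tilde{\mathsf b}$. The first two estimators have weight $1$ and bias $\prec J^{-\beta}$. All three therefore have mean squared error $\prec r^2$.

Divide their sum by $\tilde\mu$ and add $a_0$. By (8), the division contributes an error $\prec\sqrt t\,\|\tilde\mu-\mu\|$. Hence $\mathrm E\|\hat a-a\|^2\prec r^2$. ∎

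### A.5 Proof of Theorem 2: upper bound

Let $b$ be known, and put $r=n^{-\rho_0}$ and $R=r^{-1/\beta}$. With $y=w_\Delta/(d\Delta)$, define

$$T(a)=\big(\mu(y-a_0),\ (1-S)^{1/2}\mu\big).$$

Lemma 1 with $J=R$ gives an estimator $\hat T$ of $\Pi_RT$ with mean squared error $\prec R^d/n=r^2$. Choose an admissible $\hat a$ that minimizes $\|\hat T-\Pi_RT(\hat a)\|$ to within $r$.

Let $a'$ be the true volatility and $a$ any admissible one. Write $\delta$ for the difference between corresponding quantities, and put $e=\|\delta a\|$. It suffices to prove

$$e\prec\|\Pi_R\delta T\|+r.\tag{16}$$

Testing $\delta\mu$ against $f$ and using the Poisson equation in (F2) gives $\|\delta\mu\|\lesssim e$. Since $\delta q=\mu\,\delta a+a'\delta\mu$ and $\nabla^2\delta q=2\nabla\cdot(b\,\delta\mu)$, we obtain $\|\delta q\|_{H^1}\lesssim e$.

Put $K_h(f)^2=\sum_k\min(1,h^2|k|^2)|f_k|^2$. Then $K_h$ is equivalent to the $L^2$ modulus of continuity at scale $h$. For regular $\theta$ and $h\ge1/n$, it follows that $K_h(\theta f)\prec K_h(f)+h\|f\|$. Let

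$$E=r^{1/\beta}e^{1-1/\beta}+(R^{-1}+\sqrt t)\,e .$$

Interpolation gives $\|\nabla\delta a\|\lesssim e^{1-1/\beta}$. Hence $K_{1/R}$ is $\prec E$ at each of $\delta a$, $\mu\,\delta a$ and $\delta\mu$. Applying $\Pi_R$ therefore changes each of these functions by an amount $\prec E$. The second component of $T$ now bounds $K_{\sqrt t}(\delta\mu)$, and the formula for $\delta q$ gives

$$K_{\sqrt t}(\delta a)\prec\|\Pi_R\delta T\|+E.\tag{17}$$

Equations (4) and (6) give $\|\nabla^2g_u'\|_\infty\lesssim1$ and $\|\nabla^2c'_u\|_\infty\prec\sqrt\Delta$ for $u\le\Delta$. Subtract the two versions of (4) and apply Duhamel's formula. This gives first $\|\delta g_u\|\lesssim ue$ and $\|\nabla\delta g_u\|\lesssim\sqrt u\,e$, and then

$$\Big\|\delta y-\Delta^{-1}\int_0^\Delta P_u\,\delta a\,du\Big\|\prec\sqrt t\,e .$$

By (F1), $\|P_uf-f\|\lesssim K_{\sqrt t}(f)$ for $u\le t$. The first component of $\delta T$ is $\mu\,\delta y+(y'-a_0)\delta\mu$. It thus differs from $\mu\,\delta a$ by an amount $\prec K_{\sqrt t}(\delta a)+E$.

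With (17), this yields $e\prec\|\Pi_R\delta T\|+E$. Young's inequality gives (16). ∎

### A.6 Proofs of the lower bounds

In each construction we divide the torus into cubes of side $h$ and switch a bump in $a$ on or off in each cube. Side lengths are rounded to reciprocals of integers. By the Varshamov–Gilbert and Fano lemmas (Tsybakov, 2009, Chapter 2), the minimax risk is at least a constant times the bump height, provided every hypothesis has Kullback–Leibler divergence $o(h^{-d})$ from Brownian motion. A hypothesis may be a mixture over drifts.

**A kernel estimate.** Measure time in units of $\Delta$ and space in units of $\sqrt\Delta$. From here on, $A=\frac12\nabla^2$, $P_u=e^{uA}$, and $\varphi_u(y-x)$ is the kernel of $P_u$. The perturbed semigroup is $P^L_u$.

In these units, put $\iota=\|a-1\|_{C^1}+\|b\|_\infty$. For small $\iota$, Levi's parametrix expansion (Friedman, 1964, Chapter 1) gives

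$$|P_u^L(x,y)-\varphi_u(y-x)|\lesssim\iota\,\varphi_{3u/2}(y-x),\qquad 0<u\le1.\tag{18}$$

For a function $U(x,y)$, let $\|U\|_\varphi^2$ be the average over a period of $\int U(x,y)^2\varphi_1(y-x)\,dy$. With $U=P_1^L/\varphi_1-1$, the divergence of the sample from Brownian motion is $O(1+n\|U\|_\varphi^2)$.

We bound $\|U\|_\varphi$ using exponential weights, as in Davies (1989). For $\vartheta\in\mathbb R^d$, put

$$\|f\|_{(i)}=\|(1+|\vartheta|^2-\nabla^2)^{i/2}(e^{\vartheta\cdot x}f)\|_{L^2(\mathbb R^d)},$$

and write $\|\cdot\|_{i\to i'}$ for the operator norms. Let $z=1+\frac34|\vartheta|^2+\lambda$ with $|\arg\lambda|\le2\pi/3$.

After conjugation by the weight, $z-A$ has symbol $\lambda+1+\frac14|\vartheta|^2+\frac12|k|^2+i\vartheta\cdot k$. Its modulus is $\gtrsim1+|\vartheta|^2+|k|^2$. Thus $\mathsf R=(z-A)^{-1}$ satisfies $\|\mathsf R\|_{i\to i+2}\lesssim1$, uniformly in $z$ and $\vartheta$. Put $\mathsf R^L=(z-L)^{-1}$. The semigroups are Dunford integrals of these resolvents along the boundary of the sector.

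**Lemma 4.** *Let $K_1,K_2$ be periodic operators. Suppose that $|K_1(x,y)|\lesssim\varphi_{3/4}(y-x)$, and that $K_2=(2\pi i)^{-1}\int e^{z/2}Z(z)\,dz$ with $\|Z(z)\|_{0\to0}\le e_0|z|$ for every $\vartheta$. Then*
$$\|K_1K_2/\varphi_1\|_\varphi+\|K_2K_1/\varphi_1\|_\varphi\lesssim e_0 .$$

*Proof.* Let $[K]_\vartheta^2$ be the period average of $\int K(x,y)^2e^{2\vartheta\cdot(x-y)}dy$. By periodicity, the roles of $x$ and $y$ in this average may be exchanged. Arguing by rows or by columns, both products satisfy

$$[\,\cdot\,]_\vartheta\le[K_1]_\vartheta\|K_2\|_{0\to0}\lesssim e_0(1+|\vartheta|^2)e^{3|\vartheta|^2/4}.$$

Now use $\|K/\varphi_1\|_\varphi^2=C\int e^{-2|\vartheta|^2}[K]_\vartheta^2\,d\vartheta$. ∎

We apply the lemma through the identity

$$P_1^L-K^2=P^L_{1/2}(P^L_{1/2}-K)+(P^L_{1/2}-K)K.\tag{19}$$

We also use the following bounds for a matrix field $F$. The second requires $F$ to have mean zero on each cube of a grid of side $\eta$:

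$$\|\nabla\cdot F\nabla\|_{1\to-1}\lesssim\|F\|_\infty,\qquad\|\nabla\cdot F\nabla\|_{2\to-2}\lesssim\eta\|F\|_\infty.\tag{20}$$

The second bound is the $L^1$ Poincaré inequality on each cube, applied to the product of the gradients of two test functions.

**The exponent $\rho_0$.** Take $b=0$, $h=n^{-1/(2\beta+d)}$ and bumps of height $\delta=h^\beta/\log n$. Since $\|(a-1)A\mathsf R\|_{0\to0}\lesssim\delta$, we have $\|\mathsf R^L-\mathsf R\|_{0\to0}\lesssim\delta$. Lemma 4 and (19), with $K=P_{1/2}$, give $n\|U\|_\varphi^2\lesssim n\delta^2=o(h^{-d})$. This bound applies to both risks and completes the proof of Theorem 2.

**The exponent $\rho_1$.** Take $L=\frac12\nabla\cdot a\nabla$, $h=(\Delta/n)^{1/(2\bar s+d+2)}$ and bumps of mean zero and height $\delta=h^{\bar s}/\log n$. In the original units, $(a,\nabla a/2)\in\Theta$ for large $n$.

Put $\eta=h/\sqrt\Delta$, so that $\delta\le\eta$. The resolvent series and (20) give $\|\mathsf R^L-\mathsf R\|_{0\to0}\lesssim\eta\delta+\delta^2\lesssim\eta\delta$. Hence $n\|U\|_\varphi^2\lesssim n\eta^2\delta^2=o(h^{-d})$.

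**The exponent $\rho_2$.** We may assume that $\rho_2<\min(\rho_0,\rho_1)$. By Remarks 2 and 3, $d\ge2$ and $\beta>2s$. Set

$$r=n^{-\rho_2},\quad h=r^{1/\beta},\quad h_1=r^{1/(2s)},\quad\eta=h_1/\sqrt\Delta,\quad\delta=\sqrt r/\log n .$$

Direct substitution, using $n\ge r^{-2}h^{-d}$ and $r(h/h_1)^{d/2}=r^{1-d\kappa}\le1$, gives

$$n\eta^2\delta^2(hh_1)^{d/2}\asymp\log^{-2}n,\quad n\eta^2\delta^4h^d\lesssim\log^{-4}n,\quad\eta\lesssim1,\quad\delta=o(h_1).\tag{21}$$

In particular, $\delta=o(\eta)$ and $\delta=o(\sqrt\Delta)$.

*Step 1: the eddies.* Choose a smooth divergence-free field $\phi$, compactly supported in $(0,1)^d$, such that $\int\nabla\phi_i\cdot\nabla\phi_l=1_{\{i=l\}}$. To obtain one, start from any nonzero compactly supported divergence-free field. Add disjointly supported copies of its images under all signed permutations of the coordinates, and normalize.

Fix a configuration of nonpositive bumps of height $\delta^2$ in $a-1$. Divide the torus into $h_1^{-d}$ cells, which have side $\eta$ in the present units. Let $\varsigma_l^2$ be the average of $1-a$ over cell $l$. For independent random signs $\omega_l$, put

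$$\chi=\eta\sum_l\omega_l\varsigma_l\,\phi(x/\eta-l),\qquad b_\omega=-A\chi,\qquad L=\tfrac12\nabla\cdot a\nabla+b_\omega\cdot\nabla .$$

The stationary density is uniform. In the original units the drift has $C^\alpha$ norm $O(\delta h_1^{-s}+\delta^2h^{-s})=o(1)$, so these models lie in $\Theta$. In (18), $\iota=o(\sqrt\Delta)$.

*Step 2: cancellation at second order.* Write

$$B=b_\omega\cdot\nabla,\quad \mathsf V=\tfrac12\nabla\cdot(a-1)\nabla,\quad \mathsf C=\chi\cdot\nabla,\quad \mathsf E=\sum_{i,l}(\partial_i\chi_l)\partial_i\partial_l .$$

We have $B=\nabla\cdot F\nabla$ with $F_{il}=\frac12(\partial_l\chi_i-\partial_i\chi_l)$. By (20), $\|B\|_{1\to-1}\lesssim\delta$ and $\|B\|_{2\to-2}\lesssim\eta\delta$. The product rule gives

$$\mathsf RB=\mathsf C+\mathsf R\mathsf C(A-z)+\mathsf R\mathsf E .$$

Since $\mathsf Cf=\nabla\cdot(\chi f)$, we have $\|\mathsf C(A-z)\|_{2\to-1}\lesssim|z|\eta\delta$. Also $\|\mathsf E\|_{2\to0}\lesssim\delta$. Consequently $\|B\mathsf RB-B\mathsf C\|_{2\to-2}\lesssim|z|\eta\delta^2$.

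Next,

$$\mathsf V+B\mathsf C=\nabla\cdot\{\tfrac12(a-1)I+b_\omega\chi^\top\}\nabla .$$

The average of $b_\omega\chi^\top$ over cell $l$ is $\frac12\varsigma_l^2I$, whatever the signs. The matrix in braces thus has mean zero on every cell, and (20) applies. The remaining terms of the resolvent series are $O(\delta^3)$. Therefore

$$\|\mathsf R^L-\mathsf R-\mathsf RB\mathsf R\|_{0\to0}\lesssim|z|\eta\delta^2.\tag{22}$$

*Step 3: the linear term.* The term $\mathsf RB\mathsf R$ corresponds to $P_u^{(1)}=\int_0^uP_vBP_{u-v}\,dv$. Write $P_1^{(1)}=\varphi_1\Gamma_\omega$. Conditioning on the Brownian bridge and using $\nabla\cdot b_\omega=0$ gives

$$\Gamma_\omega(x,y)=(y-x)\cdot\int_0^1(P_{v(1-v)}b_\omega)\big(x+v(y-x)\big)\,dv .$$

Since $\phi_i=\nabla\cdot(x_i\phi)$, the field $b_\omega$ is a sum of third derivatives of fields of size $\eta^2\delta$ supported in the cells. Hence $\|P_vb_\omega\|_\infty\lesssim\min(\delta/\eta,\ \eta^2\delta v^{-3/2})$. The same argument works in $L^2$ with arbitrary real coefficients $\omega_l$. Integrating in $v$, we obtain

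$$|\Gamma_\omega(x,y)|\lesssim\eta\delta|y-x|\ \text{ for signs},\qquad\|\Gamma_\omega\|_\varphi^2\lesssim\eta^2\delta^2h_1^d\sum_l\omega_l^2\ \text{ for real }\omega.\tag{23}$$

Likewise $|P^{(1)}_{1/2}|\lesssim\eta\delta\varphi_{3/4}$. Take $K=P_{1/2}+P_{1/2}^{(1)}$, so that $K^2=P_1+P_1^{(1)}+O(\eta^2\delta^2\varphi_{3/2})$. Lemma 4, (19) and (22) give

$$U_\omega=\Gamma_\omega+\Upsilon_\omega,\qquad\|\Upsilon_\omega\|_\varphi\lesssim\eta\delta^2.\tag{24}$$

*Step 4: the Markov likelihood.* We use the second moment method for mixtures (Ingster and Suslina, 2003). Let $\Lambda_\omega$ be the likelihood ratio of the sample against Brownian motion, and let $P^\omega$ be the one-step operator. On the torus with normalized Lebesgue measure,

$$\mathrm E_0\Lambda_\omega\Lambda_{\omega'}=\langle1,\mathcal M^n1\rangle,\qquad\mathcal M=P^\omega+P^{\omega'}-P_1+\mathcal W,$$

where $\mathcal W$ has kernel $\varphi_1U_\omega U_{\omega'}$.

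Put $\mathcal E(f)=\langle f,(1-P_1)f\rangle$, and let $\|\cdot\|_*$ be the seminorm dual to $\mathcal E^{1/2}$ on functions of mean zero. For such functions, $\mathcal E(f)\gtrsim\Delta\|f\|^2$.

By (18) and Schur's test, $\|\mathcal W\|=o(\Delta)$. The rows of $P^\omega-P_1$ integrate to zero. Cauchy–Schwarz and (18) therefore give $\|(P^\omega-P_1)f\|=o(\sqrt\Delta)\,\mathcal E(f)^{1/2}$. Since $P_1$ is positive semidefinite, for $f,f'$ of mean zero and large $n$ we obtain

$$\langle f',\mathcal Mf\rangle\le\tfrac12(\|f\|^2+\|f'\|^2)-\tfrac14\{\mathcal E(f)+\mathcal E(f')\}.$$

The operator $\mathcal M-\mathcal W$ and its adjoint fix constants. Splitting two unit vectors into constant and mean-zero parts, and completing squares, gives

$$\|\mathcal M\|\le1+|\langle U_\omega,U_{\omega'}\rangle_\varphi|+\|\mathcal W1\|_*^2+\|\mathcal W^*1\|_*^2.\tag{25}$$

*Step 5: averaging over the signs.* By Hölder's inequality, it suffices to show that each of the last three terms in (25), call it $Z$, satisfies $\log\mathrm E_{\omega,\omega'}e^{CnZ}=o(h^{-d})$ for every fixed $C$.

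First write

$$\langle U_\omega,U_{\omega'}\rangle_\varphi=\langle\Gamma_\omega,U_{\omega'}\rangle_\varphi+\langle\Upsilon_\omega,\Gamma_{\omega'}\rangle_\varphi+\langle\Upsilon_\omega,\Upsilon_{\omega'}\rangle_\varphi .$$

Conditionally on one sign vector, each of the first two terms is a Rademacher sum. By (23), its variance is $O(\eta^4\delta^4h_1^d)$. The total contribution is $O(1+n^2\eta^4\delta^4h_1^d+n\eta^2\delta^4)$, which is $o(h^{-d})$ by (21).

Next write $\mathcal W1=\mathcal T\omega+f$, where $\mathcal T\omega=\int\varphi_1\Gamma_\omega\Gamma_{\omega'}\,dy$. By (18), (23) and (24), $\|f\|\lesssim\sqrt\Delta\,\eta\delta^2$. Thus $n\|f\|_*^2=o(h^{-d})$.

For fixed $\omega'$, the map $\mathcal T$ is linear from $\ell^2$ to $L^2$, with $\|\mathcal T\|^2\lesssim\eta^4\delta^4h_1^d$. The nonnegative quadratic form $n\|\mathcal T\omega\|_*^2$ has operator norm $O(n\|\mathcal T\|^2/\Delta)=o(1)$, by (21). With $k$ denoting frequencies in the original units, its trace is at most a constant times

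$$n\|\mathcal T\|^2\Big(h_1^{-d}+\sum_{0<|k|\le\Delta^{-1/2}}\frac1{\Delta|k|^2}\Big)\lesssim n\eta^4\delta^4\log n=o(h^{-d}).$$

For a positive semidefinite matrix $\mathsf M$ with $\|\mathsf M\|\le1/4$, Gaussian linearization gives $\mathrm Ee^{\omega^\top\mathsf M\omega}\le\det(I-2\mathsf M)^{-1/2}\le e^{2\operatorname{tr}\mathsf M}$. This handles $\mathcal W1$. Exchanging $x$ and $y$ handles $\mathcal W^*1$.

The mixture therefore has divergence at most $\log\mathrm E_{\omega,\omega'}\mathrm E_0\Lambda_\omega\Lambda_{\omega'}=o(h^{-d})$. Fano's lemma gives $\mathcal R_n\gtrsim\delta^2\asymp n^{-\rho_2}/\log^2n$. This completes the proof of Theorem 1. The Corollary follows by comparing the exponents in the two theorems. ∎
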